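# Pnorm Samplers: An Exact Probabilistic Interpretation of the Pnorm Operators, and Its Cost

Claude

*Autonomous unpublished manuscript*

The *pnorm* operators rank documents well, but they were kept out of the inference network model because they lacked a probabilistic justification. We ask whether a *pnorm* score can be the probability that a query node is true, when that node sees only truth values of its parents and never their probabilities. The node may consult independent copies of its parents, and we count the observations it makes. For every fixed real $p>1$, we realize the unweighted $n$-ary *pnorm* AND and OR exactly, on all inputs, with $O(n^{1-1/p}\log\log n)$ expected observations. We prove that this worst-case order is optimal, including the iterated logarithm. For OR, the lower bound holds even if the score need only be reproduced within a constant factor.

Categories and Subject Descriptors: H.3.3 [**Information Storage and Retrieval**]: retrieval models; G.3 [**Probability and Statistics**]: probabilistic algorithms

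General Terms: Algorithms; Theory

Additional Key Words and Phrases: Bernoulli factories, Boolean queries, inference networks, link matrices, lower bounds, pnorm.

## 1. INTRODUCTION

Salton, Fox and Wu [SFW83] extended Boolean retrieval by scoring AND and OR with vector norms. Greiff, Croft and Turtle [GCT99] reported that these *pnorm* operators improved on the strict Boolean operators of the inference network [Tur90], yet were not adopted because they had no satisfactory probabilistic reading. Those authors designed a substitute, the PIC matrices. Whether the *pnorm* operators themselves can be given such a reading, and at what price, was not addressed.

In this paper we answer both questions in a model that makes one concession: a query node may consult several independent copies of each parent. The *pnorm* score can then be made exactly the probability that the node is true. For fixed $p>1$, the least worst-case expected number of copies consulted is

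$$\Theta\left(n^{1-1/p}\log\log n\right).$$

The second factor comes from the range of the term weights. For OR, if every nonzero weight is at least $\delta$, it becomes $\log\log\min(n,1/\delta)$.

A procedure that turns coins of unknown bias into a coin whose bias is a given function of theirs is called a *Bernoulli factory*. Keane and O'Brien [KO94] determined which functions of one coin have a factory, and Nacu and Peres [NP05] gave fast factories for analytic functions. Paes Leme and Schneider [PS22] settled the existence question for several coins on the closed cube. Quantitative bounds are known for linear functions [Hub16; Hub17b], for powers of one coin [Was99; Men19], and for certain selection problems [DHKN17; PN26].

Existence of a factory for *pnorm* follows easily from this work, as Section 3 explains. However, the cost of that factory is unbounded over the cube, even for two parents. Our contributions are a factory whose cost is uniformly bounded and sublinear in $n$, and a matching lower bound. We know of no earlier determination of this cost for any $p>1$.

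We first describe the model and review the *pnorm* operators. We then present the algorithm, followed by the lower bound. The longer proofs are in the appendices.

## 2. LINK MATRICES AND SAMPLERS

### 2.1 Link Matrices

Let a query node have $n$ independent parents, true with probabilities $w=(w_1,\ldots,w_n)$. Its link matrix gives the probability that the node is true for each assignment of truth values to the parents. For a PIC matrix, this probability is a number $\alpha_j$ that depends only on the count $j$ of true parents.

A link matrix makes no reference to $w$. The score arises only through averaging over the parents, and this is the property we retain. Without it, any formula could be called probabilistic, by computing its value and tossing a coin with that bias.

### 2.2 Samplers

*Definition 2.2.1.* A *sampler* is a randomized procedure that is not given $w$. At each step it selects a parent $i$ and makes an *observation*, which is true with probability $w_i$, independently of the past. With probability one it halts and returns true or false. Its *value* at $w$ is the probability of returning true. Its *cost* at $w$ is the expected number of observations. Private random variables and real arithmetic are free.

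A link matrix is a sampler of cost at most $n$. Conversely, suppose we stop a sampler after $b$ observations and return false if it has not finished. The result is a link matrix whose parents are $b$ independent copies of each original parent. By Markov's inequality, stopping lowers the value by at most the cost divided by $b$. A sampler of bounded cost is therefore a uniform limit of ordinary link matrices.

Write $e_i$ for the $i$th unit vector.

LEMMA 2.2.2. *If a sampler has value $F$ with $F(0)=0$, then its cost at $0$ is at least $\sum_i F(e_i)$.*

PROOF. With the same private randomness, the runs on $0$ and $e_i$ agree until parent $i$ is observed. Hence the run on $0$ observes parent $i$ with probability at least $F(e_i)$. □

## 3. PNORM

Throughout, $p>1$ is a fixed real number and

$$\theta=1-1/p,\qquad \|w\|=\Big(\sum_i w_i^p\Big)^{1/p}.$$

As in [GCT99], we omit query term weights. The operators are

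$$\mathrm{or}_p(w)=n^{-1/p}\|w\|,\qquad \mathrm{and}_p(w)=1-\mathrm{or}_p(1-w_1,\ldots,1-w_n).$$

Negating every observation and the output converts a sampler for either operator into one for the other, so we treat only OR.

For $n\ge2$, no finite number of copies suffices. A finite link matrix has a polynomial value, whereas $\mathrm{or}_p$ is homogeneous of degree one and is not linear.

With unlimited copies, a known construction applies [Was99; Men19]. Call a source of independent bits, each true with probability $x$, an *$x$-coin*. For $0<\gamma<1$, the procedure POWER($\gamma$) works in rounds $t=1,2,\ldots$. In round $t$ it flips the coin and returns true if the flip is true. Otherwise it returns false with probability $\gamma/t$, and continues with the remaining probability. For $x>0$, the binomial series gives the expected number of flips as

$$\sum_{t\ge0}(1-x)^t\prod_{s=1}^t(1-\gamma/s)=x^{\gamma-1}. \tag{1}$$

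The value is therefore $x\cdot x^{\gamma-1}=x^\gamma$.

Put $f=\mathrm{or}_p(w)$ and $y=f^p=\frac1n\sum_i w_i^p$. A $y$-coin is obtained by choosing a parent uniformly and observing it $\lfloor p\rfloor$ times. If any observation is false, we return false. Otherwise we apply POWER($p-\lfloor p\rfloor$) to that parent, or return true if $p$ is an integer. By (1), this costs at most $p+1$.

Applying POWER($1/p$) to the $y$-coin now gives value $f$, at a cost of order $f^{1-p}$. This is adequate when every input is at least a default belief such as 0.4. With default belief 0, the setting that performed best in [GCT99], the cost grows without bound as the score approaches zero.

## 4. THE NORM-COIN ALGORITHM

We first build a cheap coin with the smaller probability $\|w\|/n$, and then scale it up. To state the costs, define for $0\le\delta\le1$

$$D_\delta=\big(\{0\}\cup[\delta,1]\big)^n,\qquad h=\max\{16,\min\{n,1/\delta\}\},$$

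with $1/0=\infty$. Thus $D_0$ is the whole cube. Our samplers do not need to know $\delta$.

### 4.1 Comparing Two Parents

To *watch* a parent is to observe it at the points of a private Poisson clock of rate 1. The true observations of parent $j$ then form a Poisson process of rate $w_j$.

Let WAIT($j,\nu$) watch parent $j$ on a fresh clock and return the time of the $\nu$th true observation. Its result is distributed as $\Gamma_\nu/w_j$, where $\Gamma_\nu$ is a gamma variable of shape $\nu$ and scale 1. Its cost is $\nu/w_j$. Huber [Hub17a] uses this device to estimate a bias. We apply it only to parents that have already been seen true.

Fix $\nu=\lfloor2p\rfloor+1$, and let $Z$ be the ratio of two independent copies of $\Gamma_\nu$. Then $pr(Z>1)=1/2$ and $E\,Z^{2p}<\infty$. Moreover,

$$\mathrm{WAIT}(i,\nu)/\mathrm{WAIT}(j,\nu)\quad\text{is distributed as}\quad (w_j/w_i)Z.$$

We can thus measure a ratio of weights with noise whose distribution is known. Define

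$$g(x)=E\min(Z,x)^{p-1}=\int_0^x(p-1)s^{p-2}\,pr(Z>s)\,ds .$$

This function increases from 0 to a finite limit $g_\infty$, and depends only on $p$.

### 4.2 The Algorithm

In the algorithm of Figure 1, a parent that is found true proposes that the query is satisfied. The other parents then have a limited time in which to veto the proposal.

```
output: true with probability ‖w‖/n.

NORM-COIN:
 1. choose i uniformly and observe it; if false, return false
 2. draw β with distribution function (g(x)/g∞)^(1/p)
    draw B from the Beta(θ, 1−θ) distribution
    H ← B · WAIT(i,1) · β^(p−1) / g(β)
 3. watch all parents j ≠ i simultaneously during [0,H]
      when j is observed true at time t, pause the clock and:
        R ← WAIT(i,ν) / WAIT(j,ν)
        if t < H · min(1, R/β)^(p−1), return false    (a veto)
 4. return true
```

Fig. 1. NORM-COIN algorithm

LEMMA 4.2.1. *For every $w\in[0,1]^n$, NORM-COIN has value $\|w\|/n$.*

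The proof, in Appendix 1, raises a common cap on the weights from zero to infinity and divides each increase of the norm among the parents responsible for it. This accounting is a smoothed form of serial cost sharing [MS92]. The algorithm measures the cap in units of the unknown $w_i$, so that it can be drawn from a known distribution.

LEMMA 4.2.2. *On $D_\delta$, NORM-COIN has cost $O(\ln\ln h)$, with a constant depending only on $p$.*

The saving comes from the form of the veto test. A light parent vetoes rarely, but its vetoes are concentrated at the start of the interval. Many light parents together can therefore dismiss a proposal quickly. The proof is in Appendix 2.

### 4.3 From the Norm to the Score

It remains to multiply the value by $n^\theta$. We use the following result of Huber [Hub16]: *for $C>1$ and $0<\epsilon<1$, there is a procedure that turns an $x$-coin into a $Cx$-coin with at most $9.5\,C/\epsilon$ expected flips, for every $x\in[0,(1-\epsilon)/C]$.* For $C\le1$, one flip is enough. Since the score can equal 1, a further step is needed before this result yields the score itself.

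THEOREM 4.3.1. *Fix $p>1$. For every $n$ there is a sampler with value $\mathrm{or}_p(w)$ at every $w\in[0,1]^n$. For every $\delta$, its cost on $D_\delta$ is at most $C_p\,n^{\theta}\ln\ln h$, where $C_p$ depends only on $p$.*

PROOF. Let $f$ and $y$ be as in Section 3. Taking $C=n^\theta/2$ and $\epsilon=1/2$ gives an $(f/2)$-coin from $O(n^\theta)$ expected calls to NORM-COIN.

Let TAIL be POWER($1/p$), applied to the $y$-coin, with its first flip replaced by false. Call its value $r$. Then

$$f=y+(1-y)r,\qquad r\le1-1/p. \tag{2}$$

For $y>0$, TAIL uses at most $1/y$ expected flips. Now form a coin as follows.

—With probability $1/3$, flip the $y$-coin. If it is true, return the result of TAIL.

—With probability $2/3$, flip the $(f/2)$-coin. If it is true, return the negation of POWER($\theta$) applied to the $y$-coin.

In either branch, return false if the first flip is false. Since $fy^\theta=y$, equation (2) shows that this coin has probability

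$$\tfrac13\,yr+\tfrac13\,f(1-y^\theta)=\tfrac13(yr+f-y)=\tfrac r3 .$$

It uses at most one flip of the $(f/2)$-coin. By (1), its expected number of $y$-flips is at most $1+y\cdot y^{-1}+f\cdot y^{\theta-1}=3$. When $y=0$, neither TAIL nor POWER($\theta$) is called.

By (2), Huber's procedure applies with $C=3$ and $\epsilon=1/p$. It gives an $r$-coin from $O(p)$ expected flips of this coin. Finally, flip the $y$-coin and the $r$-coin, and return true if either is true. The value is $f$, by (2). Every call uses fresh observations, so expected costs multiply by Wald's identity. Lemma 4.2.2 gives the stated bound. □

## 5. A MATCHING LOWER BOUND

### 5.1 Statement

THEOREM 5.1.1. *Fix $p>1$ and $A\ge1$. There is a constant $c>0$, depending only on $p$ and $A$, such that the following holds for all $n$ and $\delta$. If the value of a sampler lies between $\mathrm{or}_p(w)/A$ and $A\cdot\mathrm{or}_p(w)$ for every $w\in D_\delta$, then its cost is at least $c\,n^\theta\ln\ln h$ at some point of $D_\delta$.*

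Lemma 2.2.2 already gives the bound $n^\theta/A$. To go further, we construct one input on which the sampler pays this price many times, at widely separated time scales.

### 5.2 Planting Parents

Suppose that one parent is planted at a random position, with a weight large enough to dominate the current input. The sampler must respond to it. One way is to search for a long time before seeing any sign of it, which is expensive on the current input. The other is to notice the plant early and then search for a long time to learn whether it is alone. That is expensive when many such parents are planted.

The next lemma makes this alternative precise. Let $N$ be the number of observations, and let

$$\Phi(w,m)=E_w\min(N,m)$$

be the cost incurred in the first $m$ steps.

LEMMA 5.2.1. *Let a sampler satisfy the hypothesis of Theorem 5.1.1 and have cost at most $K$ on $D_\delta$. Let $w\in D_\delta$, and let $m\ge n$ and $k\ge2$ be integers with*

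$$\|w\|\le\frac{n}{k^5m},\qquad \frac{n}{2k^2m}\ge\delta,\qquad k^3\le n,\qquad k^\theta\ge28A^2,\qquad k\ge\frac{64AK}{n^\theta}.$$

*Then there are $w'\in D_\delta$ and an integer $m'$, with $m\le m'\le k^4m$, such that*

$$\|w'\|\le\frac{n}{k^\theta m'},\qquad \Phi(w',m')\ge\Phi(w,m)+\frac{n^\theta}{64A}.$$

Each application replaces $k$ by a fixed power of $k$, so the lemma can be applied on the order of $\ln\ln h$ times. Appendix 3 proves the lemma and the theorem.

## 6. CONCLUSIONS

### 6.1 Probabilistic Interpretation

A *pnorm* score is the probability of an event defined by independent truth values of the parents and by randomness unrelated to the document. The interpretation extends to nested queries, since an observation of a subquery can be supplied by running its sampler afresh. Every unweighted *pnorm* query with finite exponents therefore has an exact sampler whose cost is bounded over all documents.

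### 6.2 Efficiency

By Lemma 2.2.2, any sampler for a PIC operator with $\alpha_0=0$ has worst-case cost at least $n\alpha_1$. This is $n$ for the strict OR, and at least $(1-\gamma_{or})n$ for the sloped OR of [GCT99]. For fixed $p$ and fixed $\gamma_{or}<1$, the *pnorm* OR thus needs asymptotically less evidence than the operator designed to replace it.

These statements concern observations only. When the weights are available as numbers, direct calculation remains the practical way to obtain a score.

### 6.3 Future Work

Two questions remain open.

*dependence on the exponent.* Our constants depend on $p$. We have not determined the cost when $p$ grows with $n$, so that OR approaches the maximum.

*weighted and nested queries.* We have not determined the optimal cost with query term weights. For nested queries, composition multiplies the costs of successive levels, and a sampler for the whole query might do better.

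## APPENDIX

## 1. CORRECTNESS OF THE NORM-COIN ALGORITHM

If $w=0$, the algorithm returns false after one observation. We therefore assume $w\ne0$. In this appendix and the next, sums range over parents of positive weight.

*Notation 1.1.* Given that parent $i$ passes step 1, put

$$G=w_i\,B\cdot\mathrm{WAIT}(i,1),\qquad L=\beta^{p-1}/g(\beta),$$

so that $H=GL/w_i$. The product of a Beta$(\theta,1-\theta)$ variable and an independent $\Gamma_1$ is a $\Gamma_\theta$. Hence $G$ is a $\Gamma_\theta$ variable, independent of $\beta$. For $s\ge0$,

$$E\,e^{-sG}=(1+s)^{-\theta},\qquad E\,Ge^{-sG}=\theta(1+s)^{-1-\theta}. \tag{3}$$

*Notation 1.2.* Let $Y(b)=\sum_j w_j^p\,g(b/w_j)$. This function increases from 0 to $g_\infty\|w\|^p$, with derivative $Y'(b)=\sum_j w_j^{p-1}g'(b/w_j)$.

PROOF OF LEMMA 4.2.1. Condition on $i$, $\beta$ and $G$, and imagine that step 3 runs to time $H$ regardless of vetoes. The true observations of parent $j$ form a Poisson process of rate $w_j$, with independent marks $R$. The number of vetoes is therefore Poisson, with mean

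$$\sum_{j\ne i}w_jH\;E\min\Big(1,\frac{w_jZ}{\beta w_i}\Big)^{p-1}
=G\sum_{j\ne i}\frac{w_j^p\,g(\beta w_i/w_j)}{w_i^p\,g(\beta)}
=G\left(\frac{Y(\beta w_i)}{w_i^p\,g(\beta)}-1\right).$$

By (3), the probability of no veto, given $i$ and $\beta$, is

$$w_i^{p-1}\,g(\beta)^\theta\,Y(\beta w_i)^{-\theta}.$$

Parent $i$ is chosen and passes step 1 with probability $w_i/n$. The density of $\beta$ is $g^{-\theta}g'/(p\,g_\infty^{1/p})$. Substituting $b=\beta w_i$ in the $i$th term, we find that the value is

$$\begin{aligned}
\frac1{n\,g_\infty^{1/p}}\sum_i\int_0^\infty\frac{w_i^p\,g'(\beta)}{p\,Y(\beta w_i)^{\theta}}\,d\beta
&=\frac1{n\,g_\infty^{1/p}}\int_0^\infty\frac{Y'(b)}{p\,Y(b)^\theta}\,db\\
&=\frac{Y(\infty)^{1/p}}{n\,g_\infty^{1/p}}=\frac{\|w\|}{n}.\qquad\square
\end{aligned}$$

## 2. PROOF OF LEMMA 4.2.2

Implied constants depend only on $p$. Write $E_i$ for expectation given that $i$ passes step 1. Let $\tau$ be the clock time at which step 3 ends, namely the smaller of $H$ and the time of the first veto.

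*Moments of $\beta$.* We have

$$pr(\beta>x)\le1-\frac{g(x)}{g_\infty}\le\frac{E[Z^{p-1};\,Z>x]}{g_\infty}\le\frac{E\,Z^{2p}}{g_\infty\,x^{p+1}},$$

so $E\,\beta^p<\infty$. Also $g(\beta)\ge\frac12\min(1,\beta)^{p-1}$, which gives $L\le2\max(1,\beta)^{p-1}$. Hence

$$E(1+\beta)=O(1),\qquad E\,(1+\beta)L=O(1). \tag{4}$$

*Reduction to clock time.* Condition on $i$, $\beta$ and $G$. A true observation of $j$ causes $\nu/w_j+\nu/w_i$ further observations on average. Let $V$ be the total weight of the parents $j\ne i$ with $w_j>\beta w_i$. Observations then accrue at an expected rate of at most

$$n(1+\nu+\nu\beta)+\nu V/w_i$$

per unit of clock time. Since $\tau$ is a stopping time of the marked Poisson process, Wald's identity bounds the expected cost of step 3 by this rate times the expectation of $\tau$.

A true observation of a parent counted in $V$ is a veto whenever $Z>1$. Vetoes therefore arrive at rate at least $V/2$ throughout $[0,H)$, and $V$ times the expectation of $\tau$ is at most 2.

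Step 2 costs $1/w_i$ on average. Weighting each $i$ by $w_i/n$, we conclude that the total cost is

$$O\Big(1+\sum_i w_i\,E_i[(1+\beta)\tau]\Big). \tag{5}$$

*A bound for one parent.* Number the positive weights so that $w_1\ge w_2\ge\cdots$. Put

$$W_m=w_1+\cdots+w_m,\qquad \kappa_m=W_m/w_m.$$

The sequence $\kappa_m$ is increasing, and $\kappa_m\ge m$. The term $i=1$ of (5) is $O(1)$, by (4) and the inequality $w_1\tau\le GL$.

Now let $2\le i\le m$, and define

$$s_m=\frac{G\,w_m^{p-1}}{g_\infty w_i^p},\qquad x(i,m)=\kappa_m\Big(\frac{w_m}{w_i}\Big)^p .$$

Then $s_m\le s_i$ and $W_ms_m=G\,x(i,m)/g_\infty$. Also $x(i,i)=\kappa_i$.

Consider a true observation of a parent $j\le m$, $j\neq i$, at a time $t<\min(H,s_m)$. If $Z>1$, then $H(R/\beta)^{p-1}\ge s_m>t$, so the observation is a veto. Since $W_m\ge2w_i$, such vetoes arrive at rate at least $(W_m-w_i)/2\ge W_m/4$. Hence, for every $m\ge i$,

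$$pr(\tau>t\mid i,\beta,G)\le\exp\big(-W_m\min(t,s_m)/4\big). \tag{6}$$

We integrate over $t$. On $[0,s_m]$ we use (6) as it stands. On $[s_m,s_i]$ we use the geometric mean of (6) for $m$ and (6) for $i$. Beyond $s_i$ we use (6) for $i$, together with $\tau\le H$. This gives

$$E_i[\tau\mid\beta,G]\le\frac4{W_m}+\frac8{W_i}\,e^{-W_ms_m/8}+H\,e^{-W_is_i/4}.$$

Averaging over $G$ with (3), we obtain

$$w_iE_i[\tau\mid\beta]\le\frac{4w_i}{W_m}+\frac8{\kappa_i}\Big(1+\frac{x(i,m)}{8g_\infty}\Big)^{-\theta}+L\Big(1+\frac{\kappa_i}{4g_\infty}\Big)^{-1-\theta}.$$

If $x(i,m)\ge\sqrt{\kappa_i}$, the last two terms are $O(i^{-1-\theta/2})$ and $O(L\,i^{-1-\theta})$. By (4), they contribute $O(1)$ to (5) in total. It therefore suffices to choose $m(i)\ge i$, for each $i\ge2$, so that

$$x(i,m(i))\ge\sqrt{\kappa_i}\qquad\text{and}\qquad\sum_{i\ge2}\frac{w_i}{W_{m(i)}}=O(\ln\ln h). \tag{7}$$

*Choice of $m(i)$.* Let $\eta=1/(2p-2)$. Divide the indices $i\ge2$ with $\kappa_i<h^{2p}$ into groups, according to the integer $r\ge0$ for which

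$$(1+\eta)^r\le\log_2\kappa_i<(1+\eta)^{r+1}.$$

There are $O(\ln\ln h)$ groups. Let $m=m(i)$ be the last index in the group of $i$. Then $\kappa_m\le\kappa_i^{1+\eta}$. Since $W_m\ge W_i$, we also have $w_m/w_i\ge\kappa_i/\kappa_m$. Therefore

$$x(i,m)\ge\kappa_i^p/\kappa_m^{p-1}\ge\sqrt{\kappa_i}.$$

Each group contributes at most 1 to the sum in (7).

There remain the indices with $\kappa_i\ge h^{2p}$. If $h\ge n$, take $m(i)=i$. Then $x(i,i)=\kappa_i$, and each of these indices contributes $1/\kappa_i\le1/n$. Otherwise $h\ge1/\delta$, and we take $m(i)$ to be the last index of positive weight. Then $x(i,m(i))\ge\kappa_i\delta^p\ge\sqrt{\kappa_i}$, and these indices contribute at most 1 together. This proves (7). □

## 3. PROOF OF THEOREM 5.1.1

PROOF OF LEMMA 5.2.1. Put

$$T=km,\qquad M=2kT,\qquad a=n/M,\qquad u=a\,n^{-1/p}=n^\theta/M.$$

The hypotheses give $\delta\le a\le1$, $\|w\|\le a/k$ and $K/k\le n^\theta/(64A)$.

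*Coupled runs.* We introduce $k$ *plants*. Plant $\ell$ has a uniformly random position $I_\ell\in\{1,\ldots,n\}$ and bits $\xi_{\ell,1},\xi_{\ell,2},\ldots$, each equal to 1 with probability $a$. Let $U_1,U_2,\ldots$ be uniform on $[0,1]$. All of these variables are independent. Plant $\ell$ *fires* at step $t$ of a run if the run observes parent $I_\ell$ at that step and $\xi_{\ell,t}=1$.

For a set $S$ of plants, let $\mathcal R_S$ be the run in which an observation of parent $i$ at step $t$ is true exactly when $U_t<w_i$ or a plant of $S$ fires. All runs share the sampler's private randomness. Write $N_S$ for the number of observations in $\mathcal R_S$, and $[k]$ for the set of all plants. Two facts follow from the construction.

—If $S\subseteq S'$, then $\mathcal R_S$ and $\mathcal R_{S'}$ agree until a plant of $S'\setminus S$ fires.

—Given all the randomness used by $\mathcal R_S$, a plant outside $S$ fires at any specified step of that run with probability $a/n=1/M$.

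Given the positions, $\mathcal R_S$ is an ordinary run on the input $w^S$ defined by $1-w^S_i=(1-w_i)(1-a)^{c_i}$, where $c_i$ counts the plants of $S$ at position $i$. This input lies in $D_\delta$, and $w^S_i\le w_i+ac_i$.

Let $q(S)$ be the probability that $\mathcal R_S$ returns true. Two positions coincide with probability at most $k^2/(2n)\le1/(2k)$. The plants add at most $ak^{1/p}$ to the norm when their positions are distinct, and at most $ak$ in any case. The hypothesis on the sampler's value therefore gives

$$q(\emptyset)\le Au/k,\qquad q(\{1\})\ge u/A,\qquad q([k])\le3Ak^{1/p}u. \tag{8}$$

*Three ways to meet a plant.* In the run $\mathcal R_{\{1\}}$, consider the following events.

—*short*: plant 1 fires, and the run returns true after at most $T$ observations.

—*long*: plant 1 fires within the first $T$ steps, and the run makes more than $T$ observations.

—*late*: plant 1 fires for the first time after step $T$.

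If plant 1 never fires, the run equals $\mathcal R_\emptyset$. Hence

$$q(\{1\})\le q(\emptyset)+pr(\textit{short})+pr(\textit{long})+pr(\textit{late}). \tag{9}$$

Given $\mathcal R_{\{\ell\}}$ and its firings, the probability that no other plant fires in its first $T$ steps is at least $1-kT/M=1/2$. In that case $\mathcal R_{[k]}$ agrees with $\mathcal R_{\{\ell\}}$ through those steps, including any decision to halt. If $\ell$ fires in those steps, it is the only plant to do so in $\mathcal R_{[k]}$. The resulting events for different $\ell$ are therefore disjoint, and by symmetry

$$q([k])\ge\tfrac k2\,pr(\textit{short}),\qquad pr(N_{[k]}>T)\ge\tfrac k2\,pr(\textit{long}). \tag{10}$$

From (8) and (10),

$$q(\emptyset)+pr(\textit{short})\le7Ak^{-\theta}u\le u/(4A).$$

By (8) and (9), either $pr(\textit{late})\ge u/(2A)$ or $pr(\textit{long})\ge u/(4A)$.

*Case 1: $pr(\textit{late})\ge u/(2A)$.* On this event, plant 1 fires in $\mathcal R_\emptyset$ at a step later than $T$. Thus

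$$\begin{aligned}
\frac u{2A}&\le\frac1M\sum_{t=T+1}^{kM}pr(N_\emptyset\ge t)+pr(N_\emptyset>kM)\\
&\le\frac{\Phi(w,kM)-\Phi(w,m)+K/k}{M}.
\end{aligned}$$

Take $w'=w$ and $m'=kM=2k^3m\le k^4m$. The gain in $\Phi$ is at least $n^\theta/(2A)-K/k$, which exceeds $n^\theta/(64A)$. Also $\|w'\|\le n/(km')\le n/(k^\theta m')$.

*Case 2: $pr(\textit{long})\ge u/(4A)$.* Given $\mathcal R_\emptyset$, some plant fires in its first $m$ steps with probability at most $km/M=1/(2k)$. Hence

$$E\min(N_{[k]},m)\ge\Phi(w,m)-K/(2k).$$

Since $T-m\ge T/2$, inequality (10) gives

$$E\big[\min(N_{[k]},T)-\min(N_{[k]},m)\big]\ge\frac T2\cdot\frac k2\cdot\frac u{4A}=\frac{n^\theta}{32A}.$$

The sum of the two left sides is the average of $\Phi(w^{[k]},T)$ over the positions. Placements with a repeated position contribute at most $K/(2k)$ to this average. Some placement with distinct positions therefore gives an input $w'$ with

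$$\Phi(w',T)\ge\Phi(w,m)+\frac{n^\theta}{32A}-\frac Kk\ge\Phi(w,m)+\frac{n^\theta}{64A}.$$

Take $m'=T$. Then $\|w'\|\le a/k+ak^{1/p}\le2ak^{1/p}=n/(k^\theta m')$. □

PROOF OF THEOREM 5.1.1. Lemma 2.2.2 uses only the inputs $0$ and $e_i$, which lie in $D_\delta$. It gives cost at least $n^\theta/A$. After decreasing $c$, we may therefore assume that $h$ exceeds any chosen constant depending on $p$ and $A$. In particular, $h=\min(n,1/\delta)$. We may also assume that the cost on $D_\delta$ is at most $K=n^\theta\ln\ln h$, since otherwise there is nothing to prove.

Start with $w=0$ and $m_0=n$, and put

$$k_0=\lfloor h^{1/5}\rfloor,\qquad k_{r+1}=\lfloor k_r^{\theta/5}\rfloor.$$

Apply Lemma 5.2.1 with $k=k_0,k_1,\ldots$ for as long as $k_r\ge\ln h$, writing $m_{r+1}$ for the value of $m'$ produced at stage $r$.

We check the hypotheses of the lemma. The bound on the norm holds initially and is preserved, because $k_{r+1}^5\le k_r^\theta$. Since $k_s\le k_0^{5^{-s}}$,

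$$2k_r^2m_r\le n\prod_{s\le r}k_s^4\le nk_0^5\le nh,$$

so $n/(2k_r^2m_r)\ge1/h\ge\delta$. We also have $k_r^3\le h\le n$. The last two hypotheses follow from $k_r\ge\ln h$ when $h$ is large.

For large $h$ we have $k_0\ge h^{1/6}$, and $k_{r+1}\ge k_r^{\theta/6}$ whenever $k_r\ge\ln h$. The lemma is therefore applied at least $\ln\ln h/(2\ln(6/\theta))$ times. Each application increases $\Phi$ by at least $n^\theta/(64A)$. At the final input, the cost is at least

$$\frac{n^\theta\,\ln\ln h}{128\,A\,\ln(6/\theta)}.\qquad\square$$
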